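# On the Limits of Consistency of Graph-based Semi-supervised Learning: A Fourth-Power Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hard criterion of graph-based semi-supervised learning extends $n$ observed responses harmonically to $m$ unlabeled inputs, using a kernel graph of bandwidth $h$ in dimension $d$. Du, Zhao and Wang proved its consistency for $m=o(nh^d)$ and asked what happens when $m$ outgrows $n$. For a fixed kernel and a regular density, later work located the breakdown at $m\asymp n/h^2$.

We ask how far the choice of kernel can move this threshold. For uniform inputs on a torus of dimension $d\ge5$, with $nh^d/\log n\to\infty$, we obtain two results. 1) We construct a radial kernel, depending only on $n,m,h,d$, for which the hard criterion is consistent whenever $m=o(n/h^4)$. The responses may be noisy and the regression function need only be bounded and measurable. 2) We prove a matching lower bound. Throughout the range $m=o(n^2/\log^2 n)$, no radial kernel of bandwidth $h$ is consistent for a nonconstant regression function unless $m=o(n/h^4)$.

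In particular, the hard criterion can tolerate $n^{1+4/d-o(1)}$ unlabeled points. This exceeds the number $n^{d/(d-2)}$ beyond which fixed kernels degenerate at every bandwidth above the connectivity scale.

## I. INTRODUCTION

In semi-supervised learning one observes inputs $X_1,\dots,X_{n+m}$ but only the responses $Y_1,\dots,Y_n$. Graph-based methods give each pair of inputs a similarity $w_{ij}\ge0$ and seek scores that vary little between similar inputs. Reference [1] proposed the *hard criterion*

$$
\min_{\mathbf f}\ \sum_{i,j=1}^{n+m}w_{ij}(f_i-f_j)^2\quad\text{subject to } f_i=Y_i,\ i\le n. \tag{1}
$$

Usually $w_{ij}=K(\|X_i-X_j\|/h)$ for a kernel $K$ and a bandwidth $h$.

Reference [2] observed that (1) degenerates when $n$ is fixed and $m\to\infty$. Du, Zhao and Wang [3] proved consistency with noisy responses when $h\to0$, $nh^d\to\infty$ and $m=o(nh^d)$. Their kernel is bounded, compactly supported and bounded below near the origin, but need not be monotone. They left open the case in which $m$ grows faster than $n$.

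The closest later work is that of Calder, Slepčev and Thorpe [4, Theorems 2.1 and 2.9]. They take a fixed nonincreasing kernel, a smooth positive density on a bounded domain, and noiseless responses. Put $N=n+m$. In our notation, they prove consistency if $n/N\gg h^2$ and $nh^d\gg\log N$, and degeneracy if $n/N\ll h^2$ and $Nh^d\gg\log N$. The first statement allows $m$ up to about $n^{1+2/d}$. The second rules out every bandwidth above the connectivity scale once $m\ge n^{d/(d-2)}$. Standard remedies change the energy [5], reweight the graph around the labeled points [6], or replace the constraints by sources [7].

In this article we keep (1), keep weights that depend only on distance, and optimize over the kernel. The threshold then moves from $n/h^2$ to $n/h^4$. The kernel attaining it is flat on a ball and very large on a thin ring around the ball. Each point has slightly more than one neighbor in its ring on average.

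The construction uses known ideas. Reference [8] showed that a random walk with widely separated conductances follows invasion percolation, and [9] used a related limit for image segmentation. References [10], [11] described invasion percolation on trees through a Markov chain along its backbone. We adapt that chain to a tree with labeled vertices.

The lower bound needs estimates that hold for *every* law of conductances on a Poisson tree, and these are our main technical contribution. The inequality behind them is in the spirit of the comparison between conductance and percolation in [12].

Section II states the results, Section III gives a toy example, and Section IV contains the proofs.

## II. MAIN RESULTS

Let $(X_i,Y_i)$, $i\le N$, be i.i.d., with $X_i$ uniform on $\mathbb R^d/\mathbb Z^d$ and $|Y_i|\le1$. Let $q(x)=\mathbb E[Y\mid X=x]$ and $w_{ij}=K(\|X_i-X_j\|/h)$, where $\|\cdot\|$ is the torus distance. Let $\hat{\mathbf f}$ solve (1), with value $0$ on components that contain no labeled point. The risk is

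$$
\mathcal R=\mathbb E\big(\hat f_{n+1}-q(X_{n+1})\big)^2 .
$$

Since the scores are bounded, consistency in probability as in [3] is equivalent to $\mathcal R\to0$. We assume throughout that

$$
d\ge5,\qquad h\to0,\qquad nh^d/\log n\to\infty,\qquad m/n\to\infty, \tag{2}
$$

and all bounds are for sufficiently large $n$.

Fix $A\ge1$. Let $\mathcal K_A$ be the class of Borel functions $K:[0,\infty)\to[0,\infty)$ such that

- (i) $1\le K(t)\le A$ for $t\le1$;
- (ii) $K$ is bounded and vanishes for $t\ge1/(2h)$.

Condition (i) gives the bandwidth its meaning. The bound in (ii) may depend on $n$, and the cutoff only prevents edges from wrapping around the torus. Thus $K$ is essentially arbitrary for $t>1$. Up to rescaling, the class contains every radial kernel allowed in [3], and the Gaussian kernel with this cutoff. Dividing all weights by $\sup K$ puts them in $[0,1]$ without changing $\hat{\mathbf f}$.

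Constants $c,C>0$ depend only on $d$ and $A$. Let $v_d$ be the volume of the unit ball, and put

$$
p=\frac nN,\qquad \Delta=Nv_dh^d,\qquad \theta=h^2\sqrt{\frac mn},\qquad \eta=\frac{\log n}{nh^d}+\frac{m\log^2n}{n^2}.
$$

Set $\epsilon=p^{1/4}$ and $b=\epsilon^{-1}\log\frac{1-p}{1-\epsilon}$, so that $b\to1$. For $M>1$, the *ring kernel* is

$$
K(t)=\begin{cases}1,& t\le1,\\ M^{1+b-u},& 0<u:=\Delta(t^d-1)\le b,\\ 0,&\text{otherwise.}\end{cases}\tag{3}
$$

It belongs to $\mathcal K_1$ and vanishes for $t>1+2/\Delta$.

**Theorem II.1.** *Assume (2). There is a choice of $M$, depending only on $p$, for which the ring kernel has the following properties.*

*(a) If $m=o(n/h^4)$, then $\mathcal R\to0$ for every conditional law of $Y$ given $X$.*

*(b) If $q$ is 1-Lipschitz, then $\mathcal R\le C\big(\theta+(n/m)^{1/4}+\eta\big)$.*

By a suitable choice of $h$, part (a) covers every $m\gg n$ with $m=o\big(n^{1+4/d}(\log n)^{-4/d}\big)$. We have $1+4/d>d/(d-2)$ exactly when $d\ge5$. In dimension five, used in the simulations of [3], the positive result of [4] reaches $n^{7/5}$ and fixed kernels fail beyond $n^{5/3}$. The ring kernel reaches $n^{9/5}$, all up to logarithms.

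**Theorem II.2.** *Assume (2). For every $K\in\mathcal K_A$ and every conditional law of $Y$ given $X$,*

$$
\sqrt{\mathcal R}\ \ge\ \sqrt{\operatorname{Var}q(X)}\,\Big(\frac{c\theta}{1+c\theta}-C\eta\Big).
$$

Thus if $\theta\to\infty$ and $\eta\to0$, no kernel does asymptotically better than predicting the sample mean everywhere. Together the theorems give an exact threshold.

**Corollary II.3.** *Assume (2) and $m=o(n^2/\log^2n)$, and let $\operatorname{Var}q(X)>0$. Some sequence of kernels in $\mathcal K_A$ makes the hard criterion consistent if and only if $mh^4/n\to0$.*

Under (2) we have $n/h^4\le n^{9/5}$, so the threshold lies polynomially inside the range of the corollary.

## III. A TOY EXAMPLE

This section explains the exponent and is not used in the proofs. The score $\hat f_i$ is the expected response at the first labeled vertex met by a random walk from $i$.

Take infinitely many paths of $R$ vertices each, called teeth, whose edges have weight $M$. Join their first vertices into a half-line by edges of weight one. Label each vertex independently with probability $p$, and start the walk at the end of the half-line.

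As $M\to\infty$, the walk stops in the first tooth that contains a label. The expected number of earlier teeth is at most $1/(pR)$. So the graph distance $D$ to the label used satisfies

$$
\mathbb ED\le R+\frac1{pR}.
$$

If each edge is a step of length $h$ in an independent uniform direction, the mean squared displacement is $h^2\,\mathbb ED$. For $R=1$ this is of order $h^2/p$, which gives the familiar threshold. For $R\approx p^{-1/2}$ it is of order $h^2/\sqrt p$, which gives ours.

The ring kernel creates nearly critical clusters, which have the same relation between size and depth as this comb. Bushier teeth would do better, but a kernel cannot produce them: if the strong edges branch faster, they percolate and carry the walk away. Proposition IV.2(a) makes this precise.

## IV. PROOF OF THE MAIN THEOREMS

### A. The walk and a Poisson tree

Write $w(\zeta)=K(\|\zeta\|/h)$. Start a continuous-time walk at vertex $n+1$. It jumps from $i$ to $j\neq i$ at rate $w_{ij}$ and is absorbed at the first labeled vertex. If $H_i$ is the probability of absorption at $i$ given the inputs, then by [1]

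$$
\hat f_{n+1}=\sum_{i\le n}H_iY_i. \tag{4}
$$

Let $\mathcal L$ be the event of absorption, and on $\mathcal L$ let $Z$ be the total displacement on the torus. By translation invariance, $\mathcal L$ and $Z$ are jointly independent of $X_{n+1}$.

We compare the graph with the following tree. The root $o$ is unlabeled and has a uniform position. The children of an unlabeled vertex have displacements forming a Poisson process of intensity $N\,d\zeta$ on $\{w>0\}$. An edge with displacement $\zeta$ has weight $w(\zeta)$. Each child is labeled independently with probability $p$, and labeled vertices have no children.

Run the same walk from $o$, and define $\mathcal L$ and $Z$ as before. Let $\mathcal V$ be the set of visited vertices. Let $\ell_x$ be the time spent at $x$ before absorption. Let $D$ be the depth of the absorbing vertex, with $D=\infty$ off $\mathcal L$.

When a vertex is first reached, its label and subtree are independent of the past. Hence $|\mathcal V|-1$ is dominated by a geometric variable of mean $1/p$, and

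$$
\mathbb E|\mathcal V|\le2/p,\qquad \mathbb E|\mathcal V|^2\le5/p^2. \tag{5}
$$

An unabsorbed walk of finite range visits some vertex infinitely often, and therefore visits all vertices. So $\mathcal L$ is almost surely the event that the tree contains a label. In particular $\mathbb P(\mathcal L^c)\le e^{-p\Delta}\le C\eta$.

A *branch* at an unlabeled vertex $x$ consists of a child, its edge and its subtree. The branches form a Poisson process $\mathcal P$, whose finite intensity we call $\nu$. We use the Mecke formula, its iterates, and the Laplace functional [13]: for nonnegative $f$,

$$
\mathbb E\sum_{B\in\mathcal P}f(B,\mathcal P\setminus B)=\int\mathbb Ef(B,\mathcal P)\,\nu(dB),\qquad
\mathbb Ee^{-\sum_{B\in\mathcal P}f(B)}=e^{-\int(1-e^{-f})d\nu}.
$$

Indexed by the time spent at $x$, the excursions through different edges at $x$ are independent Poisson processes. For a branch, let $w$ be the weight of its first edge and let $s$ be the rate of excursions into it that end in absorption. Let $S_x$ be the sum of $s$ over the branches at $x$. Then $s=w$ if the child $y$ is labeled, and $s=wS_y/(w+S_y)$ otherwise. We write $S$ for an independent copy of $S_o$.

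### B. Estimates that hold for every kernel

For $a>0$ define

$$
\mu(a)=\int\frac{w}{a+w}\,d\nu,\qquad g(a)=\int\frac s{a+s}\,d\nu .
$$

Run the excursions into one branch for time $t$, stopping if one is absorbed. Let $Q_r(t)$ count the distinct vertices they visit at distance $r\ge1$ from $x$. With $\tau_a$ an independent exponential time of rate $a$, put

$$
\alpha_r(a)=\int\mathbb EQ_r(\tau_a)\,d\nu,\qquad
\varphi_r(t)=\int\mathbb E[Q_r(t);\text{ none absorbed}]\,d\nu,\qquad
\beta_r(a)=\mathbb E\varphi_r(\tau_a).
$$

**Lemma IV.1.** *For all $a>0$ and $r\ge1$,*

$$
\mu(a)\le1+g(a),\qquad \alpha_r(a)\le1+r\,g(a),\qquad \beta_r(a)\le1 .
$$

*Proof.* Let $\gamma=\mathbb E[S/(a+S)]>0$. For a branch with an unlabeled child $y$,

$$
\frac s{a+s}=\frac1{1+a/w+a/S_y}\ge\frac w{a+w}\cdot\frac{S_y}{a+S_y}.
$$

For a labeled child, $s=w$. Hence $g\ge\mu\gamma$. By the Mecke formula,

$$
\gamma=\int\mathbb E\frac s{a+s+S}\,d\nu\ \ge\ g\,\mathbb E\frac a{a+S}=g(1-\gamma).
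$$

Thus $\gamma(1+g)\ge g\ge\mu\gamma$, which is the first inequality.

The first vertex $y$ of a branch is visited before time $\tau_a$ with probability $w/(a+w)$. Absorption occurs before $\tau_a$ with probability $s/(a+s)$. So $\alpha_1=\mu$ and $\beta_1=\mu-g\le1$.

Regard $\tau_a$ as killing at $x$. Seen from an unlabeled $y$, this killing has rate $a'=aw/(a+w)$. Single out one branch at $y$ by the Mecke formula. The other branches add an independent absorption rate $S$. Therefore, for $r\ge2$,

$$
\alpha_r=T\alpha_{r-1},\qquad Tf(a):=(1-p)\int\frac w{a+w}\,\mathbb Ef(a'+S)\,d\nu,
$$

$$
\beta_r(a)=(1-p)\int\frac w{a+w}\,\mathbb E\Big[\frac{a'}{a'+S}\,\beta_{r-1}(a'+S)\Big]d\nu .
$$

The last identity also holds for $r=1$ with $\beta_0=1$. By induction, $\beta_r\le\beta_1\le1$.

Finally, $T1\le\mu\le1+g$. Also $Tg\le g$, because $Tg$ is the part of $g$ due to absorption strictly below $y$. Induction gives $\alpha_r\le1+rg$. ∎

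Define $\kappa(t)=N\int(1-e^{-tw(\zeta)})\,d\zeta$. This function is increasing and subadditive.

**Proposition IV.2.** *On the tree, for every kernel:*

*(a) $\mathbb P(D=r)\le p(r+1)$ for $r\ge1$.*

*(b) $\mathbb E\big[\#\{(x,z)\in\mathcal V^2:\operatorname{dist}(x,z)=r\};\mathcal L\big]\le16(r+1)/p$ for $r\ge0$.*

*(c) $\mathbb P\big(\max_{x\in\mathcal V}\kappa(\ell_x)>2+2v\big)\le2e^{-v}/p$ for $v>0$.*

*Proof.* (a) Extend $\alpha_r$ and $g$ to $a=0$ by monotone limits. By the Mecke formula, the expected number of visited vertices at depth $r$ is $\mathbb E\alpha_r(S)$, and $\mathbb Eg(S)=\mathbb P(S>0)\le1$. So this expected number is at most $r+1$. A vertex is labeled with probability $p$, independently of whether it is visited.

(b) The case $r=0$ is (5). For $r\ge1$, there are at most $2|\mathcal V|$ pairs in which one vertex is an ancestor of the other.

In any other pair, $x$ and $z$ lie in different branches at their last common ancestor $y$. At least one of these branches does not contain the absorbing vertex. At the cost of a factor two, suppose it is the branch of $x$. Fix $i=\operatorname{dist}(x,y)\in\{1,\dots,r-1\}$, so that $z$ determines $y$.

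Remove the branch of $x$ by the Mecke formula. Deleting the excursions into it leaves the walk on the remaining tree, and those excursions are independent of that walk. Hence the expected number of such pairs is

$$
\mathbb E\Big[\sum_{z\in\mathcal V}\varphi_i(\ell_y);\mathcal L\Big], \tag{6}
$$

where the sum is over $z$ of depth at least $r-i$.

Fix a tree containing a label, and fix $z$. Let $a>0$ be the rate of excursions from $y$ that are absorbed. Let $\bar a\ge a$ be the rate of those that are absorbed or visit $z$. Given $z\in\mathcal V$, the law of $\ell_y$ is a mixture of the laws of $\tau_{\bar a}$ and of the independent sum $\tau_{\bar a}+\tau_a$. The second case occurs when the first excursion to visit $z$ returns to $y$. The sum has density

$$
\int_0^t\bar ae^{-\bar av}\,ae^{-a(t-v)}dv\le ae^{-at/2}\int_0^\infty\bar ae^{-(\bar a-a/2)v}dv\le4\cdot\frac a2e^{-at/2}.
$$

Since $\beta_i\le1$, the conditional mean of $\varphi_i(\ell_y)$ is at most $4$. So (6) is at most $4\,\mathbb E|\mathcal V|$. The total is at most $(2+8(r-1))\,\mathbb E|\mathcal V|$, and (5) applies.

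(c) Put $\Lambda(t)=\int(1-e^{-ts})\,d\nu$. Since $y/(1+y)\le1-e^{-y}\le2y/(1+y)$ for $y\ge0$,

$$
\kappa(t)\le2\mu(1/t)\le2+2g(1/t)\le2+2\Lambda(t).
$$

Given that $x$ is visited and unlabeled, $\mathbb P(\ell_x>t)\le\mathbb Ee^{-tS}=e^{-\Lambda(t)}$. As $\Lambda$ is continuous and increasing, $\Lambda(\ell_x)>v$ has conditional probability at most $e^{-v}$. Sum over $x$ and use (5). ∎

### C. Edge lengths

Given the shape, labels and edge lengths $\rho_e$ of the tree, the edge directions are i.i.d. uniform and independent of the walk. The lengths do affect the walk. The next lemma shows that it cannot favor very short edges.

Let $\sigma$ be the Fourier transform of the uniform law on the unit sphere. We use the standard Bessel function bounds

$$
|\sigma(\xi)|\le1-c\min(\|\xi\|^2,1),\qquad|\sigma(\xi)|\le C\|\xi\|^{-(d-1)/2}.
$$

Let $H(x,z)$ be the probability, given the tree, that a walk from $x$ visits $z$. Call a nonnegative function $\Phi(x,z)$ of the weighted labeled tree *stable* if it changes by a factor of at most $A^2$ when one edge weight varies within $[1,A]$.

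**Lemma IV.3.** *There is $c_1>0$ such that the following hold for $k\in\mathbb Z^d$, with $\omega_k=(1+c_1h^2\|k\|^2)^{-(d-1)/4}$.*

*(a) If $\mathbb P(\rho\le th)\le A^2t^d$ for all $t\le1$, then $\mathbb E|\sigma(\rho k)|\le\omega_k$.*

*(b) If $\Phi$ is stable, then*

$$
\mathbb E\sum_{\operatorname{dist}(x,z)=r}\Phi(x,z)\prod_{e\in[x,z]}|\sigma(\rho_ek)|\ \le\ \omega_k^r\ \mathbb E\sum_{\operatorname{dist}(x,z)=r}\Phi(x,z).
$$

*(c) Sums of products of at most two hitting probabilities are stable.*

*Proof.* (a) Put $y=h\|k\|$. We have $\rho>h(2A^2)^{-1/d}$ with probability at least $1/2$, and $\mathbb E(\rho/h)^{-(d-1)/2}\le C$. So $\mathbb E|\sigma(\rho k)|$ is at most both $1-c\min(y^2,1)$ and $Cy^{-(d-1)/2}$. For small $c_1$, the first bound gives the claim for bounded $y$ and the second gives it for large $y$.

(b) Condition on the shape and labels. The displacements are then i.i.d. uniform on $\{w>0\}$. Fix $x,z$, an edge $e\in[x,z]$, and all other displacements. By (i) and stability, $\Phi$ varies by a factor of at most $A^2$ as the displacement of $e$ ranges over the ball of radius $h$. So the law of $\rho_e$ weighted by $\Phi$ satisfies the hypothesis of (a). We may therefore replace $|\sigma(\rho_ek)|$ by $\omega_k$. Repeat for each edge of the path.

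(c) In a finite network, Kirchhoff's formula expresses a hitting probability as a ratio of two weighted counts of spanning forests [14]. Each count is an affine function of any one weight, with nonnegative coefficients. So the ratio changes by a factor of at most $A$. For the infinite tree, stop the walk at depth $R$ and let $R\to\infty$. ∎

For $r\ge2$, Bernoulli's inequality gives $\omega_k^{r+1}\le(1+c_1h^2(r+1)\|k\|^2/3)^{-3(d-1)/4}$. Since $3(d-1)/2>d$, comparison with an integral yields

$$
\sum_{k\in\mathbb Z^d}\omega_k^{r+1}\le1+Ch^{-d}(r+1)^{-d/2}. \tag{7}
$$

### D. Comparison of the graph with the tree

In either model, run two conditionally independent walks from the starting vertex. Name the visited vertices in order of first appearance, listing the first walk before the second. The *record* consists of the two sequences of names, the holding times, and the positions of the visited vertices. Off $\mathcal L$ it is a cemetery symbol.

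**Proposition IV.4.** *For every $K\in\mathcal K_A$, the laws of the record in the two models are within $C\eta$ in total variation.*

*Proof.* We may assume $\eta\le1$, so that $n\le m\le n^2$.

*Step 1: the likelihood ratio.* Consider a record in which both walks are absorbed and the traversed edges form a tree. Suppose it has $V$ vertices: the start, $i$ other unlabeled vertices, and $j\in\{1,2\}$ labeled vertices. In this proof $\ell_x$ is the total time of both walks at $x$. Let $\Pi$ be the product of the weights of all jumps, and let $B=\sum_x\kappa(\ell_x)$.

By the Mecke formula and the Laplace functional, the density of this record on the tree is

$$
f_T=m^in^j\,\Pi\,\exp\Big(-\sum_{\operatorname{dist}(x,z)=1}\ell_xw_{xz}\Big)e^{-B}.
$$

Here sums run over ordered pairs of recorded vertices, and $w_{xz}=w(X_x-X_z)$. On the graph, choose the sample indices of the recorded vertices and integrate out the other inputs. With falling factorials, the density is

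$$
f_G=(m-1)_i(n)_j\,\Pi\,\exp\Big(-\sum_{x\ne z}\ell_xw_{xz}\Big)\Big(\int e^{-\sum_x\ell_xw(\zeta-X_x)}d\zeta\Big)^{N-V}.
$$

The last integral is at least $1-B/N$, and $(1-B/N)^N\ge e^{-B-B^2/N}$ for $B\le N/2$. It follows that

$$
\frac{f_G}{f_T}\ge1-\frac{V^2}m-\frac1n-\frac{B^2}N-I,\qquad I=\sum_{\operatorname{dist}(x,z)\ge2}(1-e^{-\ell_xw_{xz}}). \tag{8}
$$

For $B>N/2$ this is trivial.

Put $L=4+12\log n$, and let $\mathcal G$ be the event that $\mathcal L$ holds and all $\kappa(\ell_x)\le L$. By Proposition IV.2(c) and subadditivity, $\mathbb P(\mathcal G^c)\le C\eta$ on the tree. On $\mathcal G$ we have $B\le LV$. By (5) and (8), the total variation distance is at most $C\eta+\mathbb E[I;\mathcal G]$, with the expectation taken on the tree.

*Step 2: integrating out the positions.* Let $t^*=\sup\{t:\kappa(t)\le L\}$ and $\psi=1-e^{-t^*w}$, read as $\mathbf 1_{\{w>0\}}$ if $t^*=\infty$. On $\mathcal G$, each term of $I$ is at most $\psi(X_x-X_z)$.

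The function $\psi$ is radial, has integral at most $L/N$, and varies by a factor of at most $A$ on the ball of radius $h$. Lemma IV.3(a) gives $|\hat\psi(k)|\le(L/N)\omega_k$.

Condition on everything except the edge directions. If $\operatorname{dist}(x,z)\ge2$, then $X_x-X_z$ has a density. Approximating $\psi$ by its Fejér means therefore shows that the conditional mean of $\psi(X_x-X_z)$ is at most

$$
\frac LN\sum_k\omega_k\prod_{e\in[x,z]}|\sigma(\rho_ek)|.
$$

Given the tree, the probability that $\mathcal L$ holds and both $x$ and $z$ are recorded is at most

$$
\Phi(x,z)=2\cdot\mathbf 1_{\mathcal L}\big[H(o,x)H(x,z)+H(o,z)H(z,x)+H(o,x)H(o,z)\big].
$$

This function is stable, since $\mathcal L$ does not depend on the weights. Put $P_r=\mathbb E\sum_{\operatorname{dist}(x,z)=r}\Phi(x,z)$, the sum now being over the whole tree. Lemma IV.3(b) and (7) give

$$
\mathbb E[I;\mathcal G]\le\frac LN\sum_{r\ge2}P_r\big(1+Ch^{-d}(r+1)^{-d/2}\big). \tag{9}
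$$

*Step 3: counting pairs.* Each of the first two products in $\Phi$ is at most the probability that a single walk visits both $x$ and $z$. The third sums to $(\mathbb E[|\mathcal V|\mid\text{tree}])^2$. So $\sum_rP_r\le6\,\mathbb E|\mathcal V|^2\le C/p^2$.

For $0<t<1$, the kernel $t^{\operatorname{dist}(x,z)}$ is the covariance of an autoregressive process on the tree. The kernel $\chi(x,z)=(1+\operatorname{dist}(x,z))^{-d/2}$ is a mixture of these, so it is positive semidefinite. Jensen's inequality gives

$$
\sum_{x,z}H(o,x)H(o,z)\chi(x,z)\le\mathbb E\Big[\sum_{x,z\in\mathcal V}\chi(x,z)\,\Big|\,\text{tree}\Big].
$$

Proposition IV.2(b) now controls all three products:

$$
\sum_rP_r(r+1)^{-d/2}\le\frac Cp\sum_{r\ge0}(r+1)^{1-d/2}\le\frac Cp .
$$

The last series converges because $d\ge5$. Hence (9) is at most $CL\big(N/n^2+1/(nh^d)\big)\le C\eta$. ∎

### E. Proof of Theorem II.1

We first work on the tree. Call the edges of weight one *inner* and the others *ring* edges. The *level* of a ring edge is the number $u$ in (3). The levels of the edges to the children of an unlabeled vertex form a Poisson process of unit intensity on $(0,b]$.

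Let $U_x$ be the infimum of those $u$ for which ring edges of level at most $u$ join $x$ to a labeled descendant. Set $U_x=0$ if $x$ is labeled. Call $x$ *good* if $U_x<\infty$, and *bad* otherwise.

For a nonroot vertex and $u\le b$, let $F(u)$ be the probability that it is labeled or is so joined at level $u$. Then

$$
1-F(u)=(1-p)e^{-uF(u)},\qquad\text{that is,}\qquad u=\frac1F\log\frac{1-p}{1-F}. \tag{10}
$$

The last expression has a positive derivative in $F$. So $F$ is smooth, increases from $F(0)=p$ to $F(b)=\epsilon$, and is the distribution function of $U_x$ on $[0,b]$. The root is good with probability at most $\epsilon$.

*Step 1: the greedy path.* Give a ring child $z$ of $x$, attached at level $u_z$, the mark $\max(u_z,U_z)$. The finite marks form a Poisson process with mean function $uF(u)$, and their minimum is $U_x$. The *greedy path* from a good vertex moves to the child of least mark until it meets a label.

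As in [10], [11], the values of $U$ along this path form a Markov chain. Given $U_x=u$, the next value is again $u$ with probability

$$
\frac{uF'(u)}{(uF(u))'}=u(1-F(u)),
$$

by (10). Otherwise it is drawn from $F$ conditioned on $[0,u]$. In terms of $y=F(u)\le\epsilon\le1/2$, the probability of a change is

$$
J(y)=1-\frac{1-y}y\log\frac{1-p}{1-y}\ \ge\ \frac y2+\frac{(1-y)p}y\ \ge\ \frac{y^2+p}{2y}. \tag{11}
$$

Start from a nonroot vertex conditioned to be good. The distinct values of $y$ are $\epsilon\xi_1,\epsilon\xi_1\xi_2,\dots$, with the $\xi_i$ independent and uniform on $[0,1]$. The path ends when the product falls below $p$. These products form a Poisson process of intensity $dy/y$ on $(0,\epsilon)$. So the expected length of the path is

$$
\int_p^\epsilon\frac{dy}{yJ(y)}\le\int_0^\infty\frac{2\,dy}{y^2+p}=\frac\pi{\sqrt p}. \tag{12}
$$

*Step 2: the choice of $M$.* Let $x_0$ be a good vertex attached to its parent by an inner edge. Let $x_0,\dots,x_l$ be its greedy path. If $l=0$, the walk is absorbed at $x_0$. Otherwise let $s_i$ be the value of $s$ for the branch beginning with $x_i$. The walk from $x_0$ is absorbed at $x_l$, without using the parent edge, with probability

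$$
\frac{s_1}{1+S_{x_0}}\prod_{i=1}^{l-1}\frac{s_{i+1}}{S_{x_i}}. \tag{13}
$$

All edges of the path after $x_i$ have level at most $U_{x_i}$. By the series law, $s_{i+1}\ge M^{1+b-U_{x_i}}/l$.

Almost surely there is a rational $u'\in(U_{x_i},b)$ below the marks of all other ring children of $x_i$. In the other branches, the vertices reachable from $x_i$ through ring edges of level at most $u'$ carry no label. They are therefore finite in number, since every infinite cluster at a rational level almost surely contains a label. Thus finitely many edges of weight at most $M^{1+b-u'}$ separate $x_i$ from the labels in those branches.

It follows that (13) tends to one almost surely as $M\to\infty$. By dominated convergence we can fix $M$ so that the failure probability, averaged over the subtree of $x_0$, is at most $\epsilon$.

To make $M$ depend only on $p$, one could bound $\Delta$ along the given sequence: since $p\to0$, each value of $p$ occurs for only finitely many $n$, and we take the largest $M$ that these require. The function $p\mapsto M$ thus depends on the sequence $(n,m,h)$ and on $d$, but not on the data or on $q$.

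*Step 3: the depth.* Call the root, and every child attached by an inner edge, an *entry* vertex. Its *cluster* consists of itself and its descendants reachable through ring edges.

The cluster of a bad entry vertex is a Poisson Galton–Watson tree. By (11), its offspring mean is $b(1-\epsilon)=1-J(\epsilon)\le1-\epsilon/2$. So its expected size is at most $2/\epsilon$.

Each newly reached nonroot entry vertex has a fresh subtree and is good with probability $\epsilon$. Hence the bad clusters entered before the first good entry vertex have expected total size at most

$$
\frac2\epsilon\sum_{j\ge0}(1-\epsilon)^j=\frac2{\sqrt p}.
$$

The walk cannot be absorbed without reaching a good entry vertex. All proper ancestors of the first such vertex lie in these bad clusters, so their total size bounds its depth.

Discard the event that the root is good and the failure event of Step 2. With (12), we obtain

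$$
\mathbb E[\min(1,h^2D);\mathcal L]\le(2+\pi)h^2/\sqrt p+2\epsilon .
$$

The edges have length at most $2h$ and independent uniform directions, and the torus is bounded. Therefore

$$
\mathbb E[\|Z\|^2;\mathcal L]\le C(\theta+\epsilon). \tag{14}
$$

*Step 4: the noise.* Hold the root at voltage one and ground the labels. For labeled $x$, the probability $H(o,x)$ is the current entering $x$ divided by the total current $S_o$.

If the root is bad, the path to $x$ contains an edge of weight one, so the current entering $x$ is at most one. Also $S_o\ge G$, where $G\sim\text{Poisson}(p\Delta)$ counts the labeled inner children of the root. So two walks are absorbed at the same vertex with probability at most

$$
\epsilon+\mathbb E\min(1,1/G)\le\epsilon+\frac2{p\Delta}. \tag{15}
$$

*Step 5: return to the graph.* By Proposition IV.4, the bounds (14), (15) and $\mathbb P(\mathcal L^c)\le C\eta$ hold on the graph up to an added $C\eta$.

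Put $\Omega(\zeta)=\int(q(x+\zeta)-q(x))^2dx$. Given the inputs, the responses are independent with variances at most one. By (4) and Jensen's inequality,

$$
\mathcal R\le\mathbb E\sum_iH_i^2+\mathbb E[\Omega(Z);\mathcal L]+\mathbb P(\mathcal L^c)\le\mathbb E[\Omega(Z);\mathcal L]+C(\epsilon+\eta).
$$

If $q$ is 1-Lipschitz, then $\Omega(\zeta)\le\|\zeta\|^2$, and (b) follows.

If $m=o(n/h^4)$, then $\theta$, $\epsilon$ and $\eta$ tend to zero, so $Z\to0$ in probability. For bounded measurable $q$, the function $\Omega$ is bounded and tends to zero at the origin. This proves (a). ∎

### F. Proof of Theorem II.2

Let $\phi(k)=\mathbb E[e^{2\pi\mathrm ik\cdot Z};\mathcal L]$ on the graph, and let $\phi_T(k)$ be the same quantity on the tree. By (4),

$$
\mathbb E[\hat f_{n+1}\mid X_{n+1}=x]=\mathbb E[q(x+Z);\mathcal L].
$$

Jensen's inequality and Parseval's identity give

$$
\mathcal R\ge\sum_{k\ne0}|\hat q(k)|^2\,|1-\phi(k)|^2. \tag{16}
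$$

Apply Lemma IV.3(b) with $\Phi(x,z)=\mathbf 1\{x=o,\ z\text{ labeled}\}H(o,z)$. For $k\ne0$ we have $\omega_k\le e^{-c_2h^2}$ for some $c_2>0$, so

$$
|\phi_T(k)|\le\sum_{r\ge1}\mathbb P(D=r)\,\omega_k^r\le\mathbb Ee^{-c_2h^2D}. \tag{17}
$$

Proposition IV.2(a) gives $\mathbb P(D\le R)\le2pR^2$ for all $R>0$. Put $y=c_2h^2/\sqrt p$, so that $y\ge c_2\theta$. Taking $R=1/(2\sqrt p)$ gives the first bound below, and integrating over $R$ gives the second:

$$
\mathbb Ee^{-c_2h^2D}\le\min\Big\{\frac{1+e^{-y/2}}2,\ \frac4{y^2}\Big\}\le\frac1{1+y/20}.
$$

For the last inequality, use the first bound when $y\le3$ and the second when $y\ge3$.

By Proposition IV.4, $|\phi(k)|\le(1+c\theta)^{-1}+C\eta$ for all $k\ne0$. Substituting into (16) proves the theorem. ∎

**Remark.** Large weights are necessary. Suppose $K\le A$ everywhere. From a newly reached unlabeled vertex, the walk on the tree steps back with probability at most $A/\Delta$. If it never steps back, then $D=|\mathcal V|-1$ on $\mathcal L$. Hence $\mathbb P(D\le R)\le pR+A/(p\Delta)$, and (17) gives $|\phi(k)|\le Cp/h^2+C\eta$. So when $\eta\to0$, uniformly bounded kernels fail as soon as $mh^2/n\to\infty$. This is the threshold of [4], and it shows that the gain in Theorem II.1 comes from the kernel rather than from the torus.

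## V. SUMMARY

For uniform inputs in dimension at least five, we determined how far the choice of a radial kernel can relax the condition $m=o(nh^d)$ of [3]. The answer is $m=o(n/h^4)$, compared with $m=o(n/h^2)$ for a fixed kernel. A thin, nearly critical ring attains this threshold. No kernel in $\mathcal K_A$ improves on it, because on the approximating tree the walk visits on average at most $r+1$ vertices at depth $r$, whatever the weights.

The ring kernel is tuned to the input density and has extremely uneven weights, so it marks a limit of the method and is not a practical recommendation. Our proofs do not cover nonuniform densities, nonradial kernels, bandwidths with $nh^d=O(\log n)$, or $m$ of order $n^2/\log^2n$ and beyond. It would be particularly interesting to know whether a Gaussian kernel with bandwidth below the connectivity scale can also pass $n^{d/(d-2)}$.
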